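\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,geometry,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\diag}{\operatorname{diag}}

\title{Differential Transcendence of Lyapunov Exponents\\ for Markovian and Independent Matrix Products}
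\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the top Lyapunov exponent of a random product of finitely many fixed invertible matrices as a function of the probabilities, and ask whether it has a closed form. For Markovian products of positive $2\times2$ matrices it is rational if the matrices have a common eigenvector, and we prove that otherwise it is not differentially algebraic. In any dimension, we consider a strongly irreducible semigroup that does not consist of similarities. We prove that for every $s$, and every finite subset of the semigroup containing a suitable set $F_s$, the i.i.d.\ exponent is not a finite superposition of differentially algebraic functions and arbitrary analytic functions of fewer than $s$ variables.
\end{abstract}

\section{Introduction}
\subsection{Background}

Let $\bM=(M_1,\dots,M_k)$ be a tuple of matrices in $GL(d,\R)$, and let $\xi_1,\xi_2,\dots$ be a Markov chain on $\{1,\dots,k\}$ with positive transition matrix $P$. Write $S_n:=M_{\xi_n}\cdots M_{\xi_1}$. The \emph{Lyapunov exponent}
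\[
\gamma_\bM(P):=\lim_{n\to\infty}\frac1n\mE[\log\|S_n\|]
\]
is also the almost sure growth rate of $S_n$, by the Furstenberg--Kesten Theorem \cite{FK}. Kingman \cite{Kingman} singled out the calculation of such constants as the foremost unsolved problem of subadditive ergodic theory.

Exact answers are known for some continuous distributions \cite{CN,MTW,CTT}. When singular matrices are allowed there are explicit sums and series \cite{LR,AP}. For a general finite set of invertible matrices one has to approximate. Bai \cite{Bai} and Pollicott \cite{Pollicott} wrote the exponent of an i.i.d.\ product of positive matrices as a quotient of two rapidly convergent series, and Jurga and Morris \cite{JM} gave effective error bounds for $d=2$. Wang and Steinsaltz \cite{WS} extended the formula to Markovian products, using a matrix of transfer operators. They observe that Furstenberg's integral formula can seldom be evaluated, and that they have no comparably simple formula for general invertible matrices.

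This leaves open whether an infinite expansion is really needed. Regularity is no obstruction to a finite formula: Peres \cite{Peres} proved that a simple top exponent is analytic in the probabilities (see also \cite{ADM}). On the other hand, Blackwell \cite{Blackwell} suggested as early as 1957 that a closely related quantity, the entropy of a function of a Markov chain, depends on its parameters in an intrinsically complicated way.

In the present work we prove that finite formulas do not exist, in two settings and apart from the obvious exceptions. We allow formulas to contain \emph{arbitrary} analytic special functions, and restrict only the number of their arguments. The matrices are fixed and need not be generic; they may, for instance, have integer entries.

The use of differential equations to rule out superpositions goes back to Hilbert and to Ostrowski \cite{Ostrowski}, who treated the series $\sum_n x^nn^{-s}$. Differential algebraicity has also been studied as a test of exact solvability in statistical mechanics \cite{GJMP}. Many proofs of differential transcendence start from a difference equation, as in \cite{ADH}. We have no such equation for the exponent, and work with the poles of its boundary expansions instead. We are not aware of earlier results of this kind for fixed invertible matrices.

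\subsection{Basic definitions and structure of the paper}

We regard $\gamma_\bM$ as a function of the $k(k-1)$ free entries of $P$. For a finite set $F\subset GL(d,\R)$ we write $\gamma_F(p)$ for the exponent of the i.i.d.\ product with law $p$ on $F$, a function of $|F|-1$ variables.

An analytic function is \emph{differentially algebraic} if it satisfies a non-trivial algebraic differential equation in each variable separately. Algebraic, elementary and elliptic functions are examples.

\begin{defn}
An analytic function has an \emph{$s$-formula} if, on some non-empty open set, it is obtained from differentially algebraic functions (of any number of variables) and arbitrary analytic functions of at most $s$ variables by finitely many of the following operations: composition, partial differentiation, taking a primitive of a closed $1$-form, and solving a system of equations by the implicit function theorem.
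\end{defn}

Thus a $1$-formula may involve the Gamma and Riemann zeta functions, and a $2$-formula may involve polylogarithms of variable order and infinite $q$-Pochhammer symbols. A semigroup $\Gamma\subset GL(d,\R)$ is \emph{strongly irreducible} if it preserves no finite union of non-zero proper subspaces. It \emph{consists of similarities} if, for some inner product, all of its elements are multiples of isometries. Our two main results are the following.

\begin{itemize}
\item Let $\bM$ be any tuple of positive invertible $2\times2$ matrices. Then $\gamma_\bM$ is rational if the matrices have a common eigenvector, and is not differentially algebraic otherwise. If $k\ge2$ and no two of the matrices share an eigenvector, then $\gamma_\bM$ has no $(k-2)$-formula (Theorem~\ref{thm:two} and Corollary~\ref{cor:two}).
\item Let $\Gamma\subset GL(d,\R)$ be any strongly irreducible semigroup that does not consist of similarities. For every $s\ge1$ there is a finite $F_s\subset\Gamma$ such that $\gamma_F$ has no $(s-1)$-formula, for any finite $F$ with $F_s\subset F\subset\Gamma$. The same conclusion holds for a Markovian product with $2s+6$ states (Theorem~\ref{thm:main}).
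\end{itemize}

For matrices of determinant $\pm1$, the hypotheses of the second result are exactly those of Furstenberg's theorem on the positivity of the exponent \cite{Furstenberg}. Under these hypotheses, then, no finite list of special functions expresses the exponents of all finitely supported random walks on $\Gamma$, even if the list is designed for $\Gamma$.

Section~\ref{sec:type} introduces the invariant that obstructs formulas. Section~\ref{sec:to} uses the Markovian transfer operator of \cite{WS} to extract an explicit power series from $\gamma_\bM$. By allowing some probabilities to be slightly negative, we extract the same series from an i.i.d.\ exponent. Sections~\ref{sec:two} and~\ref{sec:gen} prove the two main results, and Section~\ref{sec:count} supplies a counting lemma needed for the second.

\section{Differential Type}\label{sec:type}

Let $f$ be analytic on a connected open subset of $\R^n$ or $\C^n$. Denote by $\omega_f(N)$ the transcendence degree over $\C$ of the ring generated by the partial derivatives of $f$ of order at most $N$. By the identity theorem it depends only on the germ of $f$ at any one point.

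\begin{defn}
The \emph{type} $\tau(f)$ is the least integer $s\ge0$ such that $\omega_f(N)=O(N^s)$.
\end{defn}

This is Kolchin's differential type \cite{Kolchin}. The next lemma is the classical counting argument, which we include for completeness.

\begin{lemma}\label{lm:type}
\begin{enumerate}[label=(\alph*)]
\item If $f(y,x)=\sum_m f_m(y)x^m$ near the origin, where $y$ and $x$ are groups of variables, then the functions $\partial_y^af_m$ with $|a|+|m|\le N$ have transcendence degree at most $\omega_f(N)$.
\item $\tau(g\circ(f_1,\dots,f_r))\le\max\{\tau(g),\tau(f_1),\dots,\tau(f_r)\}$.
\item $\tau(f)=0$ if and only if $f$ is differentially algebraic.
\item If $f$ has an $s$-formula, then $\tau(f)\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitution is a ring homomorphism, so it cannot increase transcendence degree. Setting $x=0$ gives (a). By the chain rule, the derivatives of order at most $N$ of the composition in (b) are polynomials in the $\partial^af_i$ and the $(\partial^ag)\circ(f_1,\dots,f_r)$ with $|a|\le N$. This gives (b).

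If $\omega_f$ is bounded, the successive derivatives in any one variable are algebraically dependent. Conversely, differentiating a minimal equation in $x_i$ expresses some $\partial_i^{r_i}f$ rationally in the variables and in derivatives of lower order. If this holds for all $i$, then every derivative is rational in the variables and the finitely many $\partial^af$ with all $a_i<r_i$. This proves (c).

A function of $s$ variables has only $O(N^s)$ derivatives of order at most $N$. Differentiation and primitives clearly preserve the bound $O(N^s)$. Finally, suppose that $g(x,f(x))=0$, where $g$ and $f$ may be vector-valued and $\partial g/\partial f$ is invertible. The derivatives of $f$ of orders $1,\dots,N$ are then rational in the $(\partial^ag)(x,f(x))$ with $|a|\le N$. Together with (b) and (c) this gives (d).
\end{proof}

In particular, the type does not increase under rational substitutions, including restriction to an affine subspace, nor under adding or multiplying by rational functions. We use these facts without further comment.

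\section{Markovian Transfer Operators and Signed Probabilities}\label{sec:to}

The goal of this section is Theorem~\ref{thm:H}, which bounds the type of an exponent from below by that of an explicit series. All matrices in this section are positive and invertible.

Write $|w|$ for the sum of the coordinates of a positive vector $w$. Given finitely many positive matrices, choose a compact subset $\Sigma$ of the open simplex $\{w>0:|w|=1\}$ that contains the normalised image of the simplex under each of them. By Birkhoff's theorem \cite{Birkhoff}, these matrices and their products contract the Hilbert metric on $\Sigma$ by a factor $\theta<1$.

Let $\cB$ be the Banach space of complex Lipschitz functions on $\Sigma$, regarded as scale-invariant functions on the cone over $\Sigma$, and put $\ell(w):=\log|w|$. On $\cB\oplus\C\ell$ define
\[
(\cC_g\Phi)(w):=\Phi(gw).
\]
Then $\cC_g\cC_h=\cC_{hg}$, $\ \cC_g\ell-\ell\in\cB$, and $\|\cC_g^m\|=O(m)$. For a complex matrix $P=(p_{ij})$ with row sums $1$, the Markovian transfer operator is
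\[
(\cL_P\Phi)_i:=\sum_{j=1}^kp_{ij}\,\cC_{M_j}\Phi_j .
\]
The following is a form of the analyticity theorem of \cite{Peres} that is valid at boundary points.

\begin{lemma}\label{lm:poisson}
Let $P_0$ be a stochastic matrix with a strictly positive column. For complex $P$ near $P_0$ with row sums $1$, there are $\Phi\in(\ell+\cB)^k$ and $c\in\C$, holomorphic in $P$, such that
\[
\cL_P\Phi=\Phi+c .
\]
If $P$ is stochastic, then $c=\gamma_\bM(P)$. If the rows of $P$ are equal, then so are the components of $\Phi$.
\end{lemma}

\begin{proof}
Fix $w_0\in\Sigma$ and define $\cT_Pf:=f-\cL_Pf+f_1(w_0)$ on $\cB^k$. This operator preserves the subspace $\C^k$ of constant functions. On the quotient, normed by the largest Lipschitz constant, $\cL_{P_0}$ has norm at most $\theta$. Hence $\cT_{P_0}$ is invertible there.

Suppose that $f\in\C^k$ and $\cT_{P_0}f=0$. Multiplying by a stationary vector gives $f_1=0$, so $P_0f=f$. The positive column forces all entries of $f$ to be equal, and therefore $f=0$. Thus $\cT_{P_0}$ is invertible on $\cB^k$, and so is $\cT_P$ for $P$ nearby.

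Writing $\ell$ also for $(\ell,\dots,\ell)$, take $f=\cT_P^{-1}(\cL_P\ell-\ell)$, $\ \Phi=\ell+f$ and $c=f_1(w_0)$. For stochastic $P$, iterating the equation gives $\mE[\log|S_nw_0|]=nc+O(1)$. Since $|S_nw_0|$ is comparable to $\|S_n\|$, we get $c=\gamma_\bM(P)$. The last assertion follows from $\Phi_i=(\cL_P\Phi)_i-c$.
\end{proof}

In particular, for a finite set $F$ of positive matrices, $\gamma_F$ extends holomorphically near every point of the closed simplex of probability vectors. We keep the same notation for the extension.

\begin{thm}\label{thm:H}
Let $\bM=(M_0,\dots,M_n)$, $n\ge1$, be positive invertible matrices. Let $u$ and $v$ be positive left and right Perron vectors of $M_0$ with $uv=1$. Define
\begin{equation}\label{eq:H}
H(x_1,\dots,x_n):=\sum_{m_1,\dots,m_n\ge0}x_1^{m_1}\cdots x_n^{m_n}\log\bigl(uM_1^{m_1}\cdots M_n^{m_n}v\bigr),\qquad |x_i|<1,
\end{equation}
and let $F(\bM)$ be the set of non-empty products $M_{i_r}\cdots M_{i_1}$ with $i_1<\dots<i_r$. Then
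\[
\tau(\gamma_\bM)\ge\tau(H)\qquad\text{and}\qquad\tau(\gamma_{F(\bM)})\ge\tau(H).
\]
\end{thm}

\begin{proof}
For $x=(x_0,\dots,x_n)\in(0,1)^{n+1}$, let $m_0,\dots,m_n$ be independent random variables, with $m_i$ taking the value $m\ge0$ with probability $(1-x_i)x_i^m$. Let $c(x)$ be the exponent of the product of independent copies of $M_0^{m_0}\cdots M_n^{m_n}$. Writing $\cC_i=\cC_{M_i}$, the transfer operator of this product is
\[
\cG:=\cG_n\cdots\cG_0,\qquad \cG_i:=(1-x_i)(I-x_i\cC_i)^{-1}.
\]
As in Lemma~\ref{lm:poisson}, if $\Phi\in\ell+\cB$ and $\cG\Phi-\Phi$ is constant, then the constant is $c(x)$. We compare $c$ with each of the three functions in the statement.

\begin{enumerate}[wide,label=Part \arabic*.]
\item We show that $c$ is analytic and that $\tau(c)\le\tau(\gamma_\bM)$. The individual factors, in the order in which they are applied, can be generated by a pointer running cyclically through $n,n-1,\dots,0$. At position $i$ it emits $M_i$ and stays with probability $x_i$, and otherwise it moves on. The emitted indices form a Markov chain whose transition matrix $P(x)$ is positive and rational in $x$. By the law of large numbers,
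\[
c(x)=\gamma_\bM(P(x))\sum_{i=0}^n\frac{x_i}{1-x_i}
\]
on all of $(0,1)^{n+1}$, which proves both claims.

\item We show that $\tau(c)\le\tau(\gamma_F)$, where $F=F(\bM)$. Put $\sigma=\prod_{i=0}^n(1-x_i)$. Expanding the product gives
\begin{equation}\label{eq:signed}
(I-x_0\cC_0)\cdots(I-x_n\cC_n)=I-(1-\sigma)\sum_{g\in F}p_g(x)\,\cC_g,
\end{equation}
where $M_{i_r}\cdots M_{i_1}$ receives the weight $(-1)^{r+1}x_{i_1}\cdots x_{i_r}/(1-\sigma)$, and the weights of equal matrices are added. The weights may be negative, but they sum to $1$.

As $x$ tends to $0$ along the diagonal, $p(x)$ tends to a probability vector carried by $M_0,\dots,M_n$. So for $x$ in some open subset of $(0,1)^{n+1}$, Lemma~\ref{lm:poisson} provides $\Phi\in\ell+\cB$ with $\sum_gp_g(x)\cC_g\Phi=\Phi+\gamma$, where $\gamma=\gamma_F(p(x))$. The operator \eqref{eq:signed} sends $\Phi$ to $\sigma\Phi-(1-\sigma)\gamma$. Applying $\cG$ gives $\sigma\Phi=\sigma\cG\Phi-(1-\sigma)\gamma$. Hence, on this open set,
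\[
c(x)=\frac{1-\sigma}{\sigma}\,\gamma_F(p(x)).
\]

\item We show that $\tau(H)\le\tau(c)$. Put $\epsilon=1-x_0$ and $\cG'=\cG_n\cdots\cG_1$. For complex $(\epsilon,x_1,\dots,x_n)$ near the origin, $(1-\epsilon)\cC_0+\epsilon\cG'$ is a small holomorphic perturbation of $\cC_0$ that fixes constants and preserves $\ell+\cB$. The proof of Lemma~\ref{lm:poisson}, with $k=1$, gives holomorphic $\Psi\in\ell+\cB$ and $\eta\in\C$ such that
\begin{equation}\label{eq:eta}
(1-\epsilon)\cC_0\Psi+\epsilon\cG'\Psi=\Psi+\eta .
\end{equation}
For small positive parameters, $\Phi=\cG_0^{-1}\Psi$ lies in $\ell+\cB$ and satisfies $\cG\Phi=\Phi+\eta/\epsilon$. Thus $\eta=\epsilon c$ there, and $\tau(\eta)\le\tau(c)$.

Let $\lambda$ be the Perron root of $M_0$. Evaluating \eqref{eq:eta} at $v$ gives
\[
\eta=(1-\epsilon)\log\lambda+\epsilon\,(\cG'\Psi-\Psi)(v).
\]
At $\epsilon=0$, the function $\Psi(w)-\log(uw)$ lies in $\cB$ and is fixed by $\cC_0$ modulo constants. It is therefore constant. Consequently
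\[
\frac{\partial\eta}{\partial\epsilon}\Big|_{\epsilon=0}=-\log\lambda+H(x_1,\dots,x_n)\prod_{i=1}^n(1-x_i),
\]
and Lemma~\ref{lm:type}(a) finishes the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Positive Matrices in Dimension Two}\label{sec:two}

When $d=2$, the series \eqref{eq:H} is built from functions of the form $\sum_l y^l\log(1-zb^l)$. We prove that these are differentially independent by studying their asymptotic expansions at infinity. The first lemma is an elementary case of \'Ecalle's principle that alien derivatives are derivations \cite{Ecalle}.

\begin{lemma}\label{lm:alien}
Let $K_1,\dots,K_r$ be meromorphic on $\C$ with simple poles, and holomorphic at $0$. Define the formal series $\hat g_i:=\sum_{m\ge0}K_i^{(m)}(0)J^{-m-1}$, and suppose that $Q(\hat g)=0$ for a polynomial $Q$. If $\real\zeta>0$ and no $K_i$ has a pole on the segment $[0,\zeta)$, then
\[
\sum_{i=1}^r(\partial_iQ)(\hat g)\,\Res_\zeta K_i=0 .
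\]
\end{lemma}

\begin{proof}
Choose $0<\delta<\real\zeta$ and a thin closed triangle with vertices $0,t_-,t_+$ in anticlockwise order, where $\real t_\pm=R:=\real\zeta+\delta$. We require that it contain $\zeta$ in its interior, and no pole other than $\zeta$. Put
\[
g_i^\pm(J):=\int_0^{t_\pm}e^{-Jt}K_i(t)\,dt .
\]
By Watson's lemma, $g_i^\pm$ has the asymptotic expansion $\hat g_i$ as $J\to+\infty$.

The polynomial $Q$ has no constant term. So $Q(g^\pm)$ is the Laplace transform, along the ray through $t_\pm$, of a bounded function with compact support, obtained by replacing the products in $Q$ by convolutions. On $[0,t_\pm]$ this function is analytic, and its Taylor series at $0$ vanishes because $Q(\hat g)=0$. It therefore vanishes on that segment, and $Q(g^\pm)=O(e^{-RJ})$.

By the residue theorem,
\[
g_i^--g_i^+=2\pi\imag\,e^{-\zeta J}\Res_\zeta K_i+O(e^{-RJ}).
\]
Taylor's formula for $Q(g^-)-Q(g^+)$ now gives $\sum_i(\partial_iQ)(g^+)\Res_\zeta K_i=O(e^{-\delta J})$. The asymptotic expansion of the left side must therefore be zero.
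\end{proof}

\begin{lemma}\label{lm:lambert}
Let $b$ be real with $0<|b|<1$, and let $L\ge1$ be an integer. Let $z_1,\dots,z_r$ satisfy $|b|^L<|z_h|<1$ and $z_h/z_{h'}\notin b^\Z$ for $h\ne h'$. Put
\[
f_h(y):=\sum_{l\ge0}y^l\log(1-z_hb^l),\qquad \vartheta:=y\frac{d}{dy},\qquad D(X):=\prod_{|n|<L}(X-n).
\]
Then the functions $\vartheta^aD(\vartheta)f_h$, for $a\ge0$ and $1\le h\le r$, are algebraically independent over $\C$.
\end{lemma}

\begin{proof}
We compute asymptotic expansions, prove that they are independent, and then return to the functions.
\begin{enumerate}[wide,label=Part \arabic*.]
\item Expanding the logarithm gives the meromorphic continuation
\[
f_h(y)=-\sum_{j\ge1}\frac{z_h^j}{j(1-yb^j)} .
\]
Let $\kappa_a(y):=\vartheta^aD(\vartheta)(1-y)^{-1}$. This equals $\sum_{n\ge L}n^aD(n)y^n$ for $|y|<1$, and $-\sum_{n\le-L}n^aD(n)y^n$ for $|y|>1$. In particular $\kappa_a(\imag b^j)=O(|b|^{L|j|})$ for $j\in\Z$. For positive integers $J$ we have
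\begin{equation}\label{eq:g}
(\vartheta^aD(\vartheta)f_h)(\imag b^{-J})=-z_h^J\,g_{h,a}(J),\qquad g_{h,a}(J):=\sum_{j>-J}\frac{z_h^j\kappa_a(\imag b^j)}{J+j}.
\end{equation}
The numerators decay exponentially in $|j|$. Expanding $1/(J+j)$ for $|j|\le J/2$, we see that $g_{h,a}$ has the asymptotic expansion
\[
\hat g_{h,a}=\sum_{m\ge0}K_{h,a}^{(m)}(0)J^{-m-1},\qquad K_{h,a}(t):=\sum_{j\in\Z}(z_he^{-t})^j\kappa_a(\imag b^j),
\]
where the last series converges near $t=0$. With $w=z_he^{-t}$, summing the geometric series in $j$ gives
\[
K_{h,a}(t)=\kappa_a(\imag)+\sum_{n\ge L}n^aD(n)\imag^n\frac{wb^n}{1-wb^n}+\sum_{n\le-L}\frac{n^aD(n)\imag^n}{1-wb^n}.
\]
Thus $K_{h,a}$ is meromorphic on $\C$. Its poles are the points $\zeta$ with $e^\zeta=z_hb^n$ for some $|n|\ge L$. They are simple, with residue $n^aD(n)\imag^n$. By hypothesis, a pole determines both $h$ and $n$.

\item Suppose that $Q(\hat g)=0$, with $Q\ne0$ of least degree. Discard the indices $h$ that do not occur in $Q$, and consider the remaining poles in the sector $|\arg t|<\pi/4$. The number of those with modulus at most $R$ grows like $R^2$, while any one ray carries $O(R)$ of them. So infinitely many rays carry a pole, and infinitely many poles are the first on their ray.

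Each pair $(h,n)$ accounts for only finitely many poles in the sector. Hence, for one $h$ and infinitely many $n$, Lemma~\ref{lm:alien} gives
\[
\sum_a n^a\,(\partial_{h,a}Q)(\hat g)=0 .
\]
It follows that $(\partial_{h,a}Q)(\hat g)=0$ for every $a$. One of the $\partial_{h,a}Q$ is a non-zero polynomial, which contradicts the minimality of the degree. So the $\hat g_{h,a}$ are algebraically independent.

\item Suppose that the functions in the statement satisfy a non-trivial relation. Substitute \eqref{eq:g}, and group the monomials by the corresponding product $w$ of the $z_h$. We obtain $\sum_ww^JQ_w(g(J))=0$, with distinct $w\ne0$ and non-zero polynomials $Q_w$. By Part 2, $Q_w(g(J))\sim c_wJ^{-m_w}$ with $c_w\ne0$.

Keep the terms with $|w|$ largest, and among them those with $m_w$ least. This gives a non-empty sum $\sum c_w(w/|w|)^J$ that tends to $0$. But its mean square in $J$ is $\sum|c_w|^2>0$, a contradiction.\qedhere
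\end{enumerate}
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:two}
Let $\bM=(M_1,\dots,M_k)$, $k\ge2$, be positive invertible $2\times2$ matrices, no two of which share an eigenvector. Then $\tau(\gamma_\bM)\ge k-1$ and $\tau(\gamma_{F(\bM)})\ge k-1$. In particular, neither function has a $(k-2)$-formula.
\end{thm}

\begin{proof}
Let $u,v$ be the Perron vectors of $M_1$, and put $W_m:=M_3^{m_3}\cdots M_k^{m_k}$. The series of Theorem~\ref{thm:H} is
\[
H(y,x)=\sum_mH_m(y)x^m,\qquad H_m(y)=\sum_{l\ge0}y^l\log(uM_2^lW_mv).
\]
Write $M_2=\lambda(\Pi_1+b\Pi_2)$ in terms of its spectral projections, so that $b$ is real and $0<|b|<1$. We have $u\Pi_2\ne0$, for otherwise $\ker u$ would be an eigenline of both $M_1$ and $M_2$. Hence $c(w):=u\Pi_2w/u\Pi_1w$ is an injective function of the positive direction $w$, and it vanishes only at the Perron direction of $M_2$. Moreover
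\[
uM_2^lw=\lambda^l\,(u\Pi_1w)\,(1+c(w)b^l).
\]

Suppose first that $k\ge3$. Choose disjoint closed arcs $I_1,\dots,I_k$ of positive directions around the Perron directions of $M_1,\dots,M_k$. Take $I_3$ so short that $|b|<|c(w)/c(w')|<|b|^{-1}$ for $w,w'\in I_3$. Choose $K$ such that each $M_i^K$ maps all positive directions into $I_i$.

Let $m$ range over $\{K,2K,\dots,NK\}^{k-2}$. The direction of $W_mv$ lies in $I_3$. It also determines $m$: the arc containing it identifies the leftmost factor $M_i^K$, which can be removed, and we repeat until we reach $v\in I_1$. The $N^{k-2}$ numbers $c(W_mv)$ are therefore distinct modulo $b^\Z$, and lie in a fixed compact subset of $\R\setminus\{0\}$. This conclusion also holds for $k=2$, where there is the single number $c(v)\ne0$.

Choose $l_0$ and $L$, independent of $m$ and $N$, such that $z_m:=-c(W_mv)b^{l_0}$ satisfies $|b|^L<|z_m|<1$. In the notation of Lemma~\ref{lm:lambert}, $H_m(y)-y^{l_0}f_m(y)$ is rational. So the $N^{k-1}$ algebraically independent functions $\vartheta^aD(\vartheta)f_m$, $0\le a<N$, lie in the field generated by $y$ and the derivatives of the $H_m$ of order at most $N+2L$. By Lemma~\ref{lm:type}(a), $\omega_H(CN)\ge N^{k-1}-1$ for some constant $C$. Thus $\tau(H)\ge k-1$, and Theorem~\ref{thm:H} applies.
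\end{proof}

\begin{cor}\label{cor:two}
Let $\bM$ be any finite tuple of positive invertible $2\times2$ matrices, with Perron roots $\lambda_i$. If the matrices have a common eigenvector, then $\gamma_\bM(P)=\sum_iq_i\log\lambda_i$, where $q$ is the stationary vector of $P$. Otherwise $\gamma_\bM$ is not differentially algebraic.
\end{cor}

\begin{proof}
A shared eigenline is either the Perron line of each matrix sharing it, or the second eigenline of each. In the latter case it is the kernel of a shared left Perron vector. So a common eigenvector gives a common positive right or left eigenvector. Then $\|S_n\|$ is comparable to $\prod_{j\le n}\lambda_{\xi_j}$, and the formula follows.

Now suppose that there is no common eigenvector. Some two matrices have different Perron lines. If every pair shared an eigenvector, these two would share their second eigenline. So would every other matrix, since its Perron line differs from one of theirs. This is excluded, so some pair, say $M_1,M_2$, shares no eigenvector.

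Extend a positive stochastic $2\times2$ matrix to size $k$ by adding zero columns and repeating the first row. By Lemma~\ref{lm:poisson}, $\gamma_\bM$ is analytic near the resulting matrices, and on them it equals $\gamma_{(M_1,M_2)}$. Hence $\tau(\gamma_\bM)\ge1$ by Theorem~\ref{thm:two}.
\end{proof}

\begin{rmk}
For an explicit i.i.d.\ example, take $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. By Theorem~\ref{thm:two}, the exponent $\gamma_{\{A,B,AB\}}$ is not differentially algebraic.
\end{rmk}

\section{Strongly Irreducible Semigroups}\label{sec:gen}

In higher dimensions the series \eqref{eq:H} involves several eigenvalue ratios at once, and Lemma~\ref{lm:lambert} no longer applies. We isolate one ratio by taking residues in two variables. The residues will be expressed through the following polynomials in $t$, which are of Meixner type:
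\[
\Bigl(\frac{1-zY}{1-Y}\Bigr)^t=\sum_{n\ge0}R_n(t;z)\,Y^n .
\]

\begin{lemma}\label{lm:meixner}
Let $z_1,\dots,z_r\in\C\setminus\{1\}$ be distinct, and let $a_h,a'_h\in\C\setminus\{0\}$. Then no non-zero polynomial vanishes at all the points
\[
\bigl(a_h^j\,(a'_h)^n\,R_n(j;z_h)\bigr)_{1\le h\le r},\qquad j,n\ge1 .
\]
\end{lemma}

\begin{proof}
Suppose that one does, and group its monomials $X^\nu$ by the value of $\prod_ha_h^{\nu_h}$. Distinct exponentials in $j$ are linearly independent over the polynomials in $j$, so each group vanishes separately. We obtain a non-trivial relation
\begin{equation}\label{eq:rel}
\sum_\nu c_\nu\prod_h\bigl((a_h')^nR_n(t;z_h)\bigr)^{\nu_h}=0,\qquad t\in\C,\ n\ge1 .
\end{equation}

We put $t=n/\theta$, for small complex $\theta\ne0$, and let $n\to\infty$. Fix $z\ne1$ and write $f(Y)=\log\frac{1-zY}{1-Y}$. Let $Y=Y(\theta)$ be the small solution of
\begin{equation}\label{eq:saddle}
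\theta=Yf'(Y)=\frac{(1-z)Y}{(1-Y)(1-zY)} .
\end{equation}
Cauchy's formula gives
\[
R_n(n/\theta;z)=\frac{e^{nS(\theta)}}{2\pi}\int_{-\pi}^\pi e^{ng(\phi)}\,d\phi,
\]
where
\[
S(\theta):=\frac{f(Y)}{\theta}-\log Y,\qquad g(\phi):=\frac{f(Ye^{\imag\phi})-f(Y)}{\theta}-\imag\phi .
\]
We have $g(0)=g'(0)=0$, and $g\to e^{\imag\phi}-1-\imag\phi$ in $C^2$ as $\theta\to0$. So for small $\theta$ we have $\real g\le-c\phi^2$ with $c>0$. By Laplace's method the integral is asymptotic to a non-zero multiple of $n^{-1/2}$. Thus $n^{-1}\log|R_n(n/\theta;z)|\to\real S(\theta)$.

For each small $\theta\neq0$, two terms of \eqref{eq:rel} must have the same exponential growth rate. These rates are harmonic on a punctured disc, so one pair of them agrees identically. Hence $\sum_h\kappa_hS_h(\theta)$ is locally constant for some integers $\kappa_h$, not all zero. By \eqref{eq:saddle} we have $(\theta S)'=-\log Y$, and so $\sum_h\kappa_hY_h'/Y_h=0$.

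Equation \eqref{eq:saddle} can be written as $(1-z)/\theta=Y^{-1}-(1+z)+zY$. Differentiating it gives
\[
\frac{\theta Y'}{Y}=(1+2\xi\theta+\theta^2)^{-1/2},\qquad\xi:=\frac{1+z}{1-z}.
\]
The coefficient of $\theta^n$ on the right is the Legendre polynomial of degree $n$, evaluated at $-\xi$. Therefore $\sum_h\kappa_h\xi_h^n=0$ for all $n\ge0$. The $\xi_h$ are distinct, so all $\kappa_h$ vanish, a contradiction.
\end{proof}

A matrix is \emph{proximal} if it has a unique eigenvalue of largest modulus and this eigenvalue is simple. Until Theorem~\ref{thm:main}, and again in Section~\ref{sec:count}, we make the following assumptions. The space $V$ is real, of dimension at least $2$. The semigroup $\Gamma\subset GL(V)$ is irreducible, and contains the non-zero real scalars and a proximal element. Its Zariski closure $G\subset GL(V\otimes\C)$ is connected.

Recall that the Zariski closure of a semigroup of invertible matrices is a group. An endomorphism commuting with $\Gamma$ preserves the top eigenline of a proximal element, so it is a real scalar. Hence $V\otimes\C$ is irreducible, and $G$ is reductive with centre $\C^*$.

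\begin{lemma}\label{lm:B}
There are a basis of $V$ and a positive matrix $B\in\Gamma$ with Perron root $1$ such that:
\begin{enumerate}[label=(\alph*)]
\item $B$ lies in a maximal torus $T$ of $G$, and $\delta\mapsto\delta(B)$ is injective on the root lattice;
\item the semigroup $\Gamma^+$ of positive matrices in $\Gamma$ is Zariski dense in $G$;
\item some finite subset of $\Gamma^+$ generates a strongly irreducible semigroup.
\end{enumerate}
\end{lemma}

\begin{proof}
Prasad and Rapinchuk \cite[Theorem 2]{PR} proved that a Zariski dense subsemigroup of a connected semisimple real algebraic group contains an $\R$-regular element that generates a Zariski dense subgroup of a maximal torus. Apply this to the image of $\Gamma$ in $G/\C^*$, and lift the element to $B\in\Gamma$. Then (a) holds for $B$ and all its positive powers.

In an irreducible representation that contains proximal elements, every $\R$-regular element is proximal \cite[\S6]{AMS}. After rescaling $B$ we therefore have $B^n\to vu$, with $uv=1$. Choose a basis in which $u$ and $v$ are positive, and replace $B$ by a power that is positive.

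The Zariski closure of $\Gamma^+$ is a group containing $B$ and the scalars. If $g\in\Gamma$ and $ugv\ne0$, then one of $\pm B^ngB^n$ is positive for large $n$. So this group contains $g$. Such $g$ are dense in $G$, which proves (b).

Choose a finite subset of $\Gamma^+$, containing $B$, that generates an algebraic group of the largest possible dimension. Let $G_1$ be the identity component of that group. Adding an element of $\Gamma^+$ does not change $G_1$, so $\Gamma^+$ normalises $G_1$, and by (b) so does $G$. The image of $G_1$ in $G/\C^*$ is normal and contains a maximal torus, so it is all of $G/\C^*$. Thus $G_1$ is connected and irreducible, which proves (c).
\end{proof}

Let $u,v$ be the Perron vectors of $B$, and choose positive roots so that each satisfies $|\delta(B)|\ge1$. Then $v$ is a highest weight vector, of weight $\chi$ say. Every weight has the form $\chi-\delta$, where $\delta$ is a sum of simple roots. If $\Pi_\delta$ denotes the projection onto the corresponding weight space, then
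\begin{equation}\label{eq:B}
B^l=\sum_\delta\delta(B)^{-l}\,\Pi_\delta,\qquad\Pi_0=vu,\qquad|\delta(B)|>1\ \text{ for the }\delta\ne0\text{ that occur}.
\end{equation}

Since $\dim V\ge2$, there is a simple root $\alpha$ with $n_\alpha:=\langle\chi,\alpha^\vee\rangle\ge1$. Put $\Pi:=\sum_{i=0}^{n_\alpha}\Pi_{i\alpha}$, and let $V_\alpha$ be its image. Let $L_\alpha$ be the Levi subgroup generated by $T$ and the root groups $U_{\pm\alpha}$, and let $N^\pm$ be the unipotent radicals of the two associated parabolic subgroups.

By the representation theory of $SL_2$, we can identify $V_\alpha$ with $\Sym^{n_\alpha}\C^2$, with the weight vectors as monomials and $v=e_1^{n_\alpha}$. Each element of $L_\alpha$ then acts as the symmetric power of an invertible $2\times2$ matrix, and all matrices in $SL(2,\C)$ occur. Comparing weights shows that $N^+$ fixes $V_\alpha$ pointwise, and that $\Pi g=\Pi$ for $g\in N^-$. Therefore, for $g$ in the open set $N^-L_\alpha N^+$,
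\begin{equation}\label{eq:hat}
\Pi g|_{V_\alpha}=\Sym^{n_\alpha}\hat g,\qquad\hat g\in GL(2,\C),
\end{equation}
and the class of $\hat g$ in $PGL(2,\C)$ depends regularly on $g$. Let $G'$ be the non-empty Zariski open set on which, in addition, all entries of $\hat g$ are non-zero. On $G'$ define the regular function
\[
z(g):=\frac{\hat g_{11}\hat g_{22}}{\hat g_{12}\hat g_{21}}\ne1 .
\]
Fix $A\in\Gamma^+\cap G'$. For $W\in\Gamma^+\cap G'$ put
\[
E_W(y,y'):=\sum_{l,l'\ge0}y^l\,y'^{\,l'}\log\bigl(uAB^lWB^{l'}Av\bigr).
\]

\begin{lemma}\label{lm:E}
If $W_1,\dots,W_r\in\Gamma^+\cap G'$ have distinct values of $z$, then $E_{W_1},\dots,E_{W_r}$ are algebraically independent over $\C$.
\end{lemma}

\begin{proof}
By \eqref{eq:B}, the argument of the logarithm is a polynomial in the decaying exponentials $\delta(B)^{-l}$ and $\delta(B)^{-l'}$, with positive constant term. If $L$ is large, then for $l,l'\ge L$ the logarithm is an absolutely convergent power series in these exponentials. A term $c\,\beta^l\beta'^{\,l'}$ of that series contributes
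\[
\frac{c\,(\beta y)^L(\beta'y')^L}{(1-\beta y)(1-\beta'y')}
\]
to $E_W$, and these contributions converge normally away from their poles. For each fixed $l<L$, the same expansion in $l'$ alone gives $y^l$ times a meromorphic function of $y'$ with simple poles. The terms with $l'<L$ are similar. So $E_W$ is meromorphic on $\C^2$.

Put $b=\alpha(B)^{-1}$. For $j,n\ge1$, the function $(1-b^jy)(1-b^ny')E_W$ is holomorphic at $(b^{-j},b^{-n})$. Its value $\varrho_W(j,n)$ there is the sum of the coefficients $c$ with $\beta=b^j$ and $\beta'=b^n$. By Lemma~\ref{lm:B}(a) and the linear independence of the simple roots, only those $\delta$ that are multiples of $\alpha$ can enter such a term. Hence $\varrho_W(j,n)$ is the coefficient of $X^jX'^{\,n}$ in the logarithm of
\[
\sum_{i,i'}X^iX'^{\,i'}\,uA\Pi_{i\alpha}W\Pi_{i'\alpha}Av=\Bigl[\bigl(\hat A\diag(1,X)\,\hat W\diag(1,X')\,\hat A\bigr)_{11}\Bigr]^{n_\alpha},
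\]
where we have used \eqref{eq:hat}. The expression in square brackets is a non-zero multiple of
\[
1-aX-a'X'+z(W)\,aa'XX',\qquad a=-\frac{\hat A_{12}\hat W_{21}}{\hat A_{11}\hat W_{11}},\quad a'=-\frac{\hat A_{21}\hat W_{12}}{\hat A_{11}\hat W_{11}} .
\]
Expanding the logarithm first in $X$ and then in $X'$, we find
\[
\varrho_W(j,n)=-\frac{n_\alpha}{j}\,a^j(a')^nR_n(j;z(W)).
\]

Now suppose that the $E_{W_h}$ satisfy a relation of degree $m$. Multiply it by $(1-b^jy)^m(1-b^ny')^m$ and evaluate at $(b^{-j},b^{-n})$. This shows that its homogeneous part of degree $m$ vanishes at $(\varrho_{W_h}(j,n))_h$ for all $j,n\ge1$. The common factor $-n_\alpha/j$ cancels, and we contradict Lemma~\ref{lm:meixner}.
\end{proof}

It remains to find many values of $z$ among the matrices that appear in \eqref{eq:H}. This is done in Lemma~\ref{lm:count} below. With it we obtain the second main result.

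\begin{thm}\label{thm:main}
Let $\Gamma\subset GL(d,\R)$ be a strongly irreducible semigroup. If $\Gamma$ consists of similarities, then $\gamma_\bM$ and $\gamma_F$ are rational for all finite tuples $\bM$ and sets $F$ in $\Gamma$. Otherwise the following hold for every $s\ge1$.
\begin{enumerate}[label=(\alph*)]
\item There is a tuple $\bM\in\Gamma^{2s+6}$, with repetitions allowed, such that $\gamma_\bM$ is analytic and $\tau(\gamma_\bM)\ge s$.
\item There is a finite set $F_s\subset\Gamma$ such that, for every finite $F$ with $F_s\subset F\subset\Gamma$, the function $\gamma_F$ is analytic on the open simplex and $\tau(\gamma_F)\ge s$.
\end{enumerate}
In particular, the functions in (a) and (b) have no $(s-1)$-formula.
\end{thm}

\begin{proof}
For similarities the exponent is $d^{-1}\sum_iq_i\log|\det M_i|$, where $q$ is the stationary vector. We treat the other case in three parts.

\begin{enumerate}[wide,label=Part \arabic*.]
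\item We reduce to the assumptions of this section. Let $r$ be the least rank of a non-zero element of the closure of $\R\Gamma$. If $r=d$, the matrices $|\det g|^{-1/d}g$, $g\in\Gamma$, are bounded. Their closure is then a compact group, which preserves an inner product. So $r<d$.

Let $V\subset\bigwedge^r\R^d$ be spanned by the $r$-th exterior powers of the images of the elements of rank $r$ in this closure of $\R\Gamma$. By \cite[Lemma 4.13]{BQ}, $V$ has a largest proper invariant subspace, the action on the quotient is strongly irreducible and contains a proximal element, and the norm of $g\in\Gamma$ on the quotient is comparable to $\|g\|^r$. In characteristic zero the exterior powers of an irreducible representation are completely reducible, so that largest subspace is zero. Also $\dim V\ge2$, since otherwise the elements of rank $r$ would all have the same image, which would be invariant.

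Passing to $V$ multiplies every exponent by $r$. Let $\Gamma_1\subset GL(V)$ consist of the non-zero real multiples of those elements of the image of $\Gamma$ that lie in the identity component of its Zariski closure. By strong irreducibility, $\Gamma_1$ satisfies our standing assumptions. Rescaling matrices changes an exponent only by a rational function of the probabilities.

\item We prove (a). Take $A,B\in\Gamma_1^+$ as above, and $A_0,\dots,A_s\in\Gamma_1^+$ from Lemma~\ref{lm:count}. Apply Theorem~\ref{thm:H} to the tuple of length $2s+6$
\[
\bM^+:=(B,\ A,\ B,\ A_0,B,A_1,\dots,B,A_s,\ B,\ A).
\]
In $H$, let $y$ and $y'$ be the variables attached to the third entry and to the last entry but one. Extract the coefficient of the first power of each variable attached to $A$ or to an $A_i$, and of the powers $m_1,\dots,m_s$ of the variables attached to the $s$ inner copies of $B$. The result is $E_{W_m}(y,y')$, where
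\[
W_m:=A_0B^{m_1}A_1\cdots B^{m_s}A_s .
\]
By Lemmas~\ref{lm:E} and~\ref{lm:count}, for large $N$ at least $cN^s$ of these functions with $m\in\{1,\dots,N\}^s$ are algebraically independent. Lemma~\ref{lm:type}(a) gives $\omega_H(sN+s+3)\ge cN^s$, so $\tau(H)\ge s$. Therefore
\[
\tau(\gamma_{\bM^+})\ge s,\qquad\tau(\gamma_{F(\bM^+)})\ge s .
\]
Lifting $\bM^+$ to $\Gamma$, up to scalars, proves (a).

\item We prove (b). Let $F^+$ be the union of $F(\bM^+)$ and the set from Lemma~\ref{lm:B}(c). By Lemma~\ref{lm:poisson} we may restrict $\gamma_{F^+}$ to a face of the simplex, and so $\tau(\gamma_{F^+})\ge s$. Let $F_s\subset\Gamma$ consist of one lift, up to a scalar, of each element of $F^+$.

Let $F\supset F_s$ be finite, and let $p$ be a probability vector on $F$ that is positive on $F_s$. Its support generates a semigroup that acts strongly irreducibly on $V$ and contains a proximal element. Consider its transfer operator on the H\"older functions on the projective space of $V$, for a small H\"older exponent. By Le Page's theorem \cite[Chapter V]{BL}, this operator has spectral radius less than $1$ modulo constants.

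The proof of Lemma~\ref{lm:poisson} therefore applies to the operator $\sum_gp'_g\cC_g$, with this space in place of $\cB$ and with $\ell(w)=\log\|w\|$. It gives a holomorphic function $c(p')$ near $p$ such that, for probability vectors $p'$,
\[
\mE[\log\|S_nw\|]=nc(p')+O(1),
\]
uniformly in unit vectors $w\in V$. The average of $\log\|gw\|$ over the unit sphere differs from $\log\|g\|_V$ by a bounded amount. Hence $c(p')=r\gamma_F(p')$.

So $\gamma_F$ is analytic near each point of the convex set of such $p$, which includes the open face corresponding to $F_s$. On that face it equals $\gamma_{F_s}$. Finally, $\gamma_{F^+}$ is obtained from $r\gamma_{F_s}$ by an affine substitution and the addition of a linear function. Thus $\tau(\gamma_F)\ge\tau(\gamma_{F_s})\ge\tau(\gamma_{F^+})\ge s$.\qedhere
\end{enumerate}
\end{proof}

\begin{rmk}
Suppose that $\Gamma$ is finitely generated, strongly irreducible and does not consist of similarities, for example $\Gamma=SL(d,\Z)$ with $d\ge2$. Then the type of the exponent on the ball of radius $R$ in the word metric tends to infinity with $R$.
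\end{rmk}

\begin{rmk}
Our results concern the dependence on the probabilities, and say nothing about the arithmetic nature of a single value. They do not exclude infinite series or definite integrals with many parameters, such as the formulas of \cite{Furstenberg,Pollicott,WS}. In the i.i.d.\ case they use the presence of certain products in the support, through \eqref{eq:signed}. We do not know whether $\gamma_{\{A,B\}}$ fails to be differentially algebraic for every pair of positive invertible $2\times2$ matrices without a common eigenvector.
\end{rmk}

\section{Counting Lemma}\label{sec:count}

In this section we count the values of $z$, under the assumptions and notation of Lemmas~\ref{lm:B} and~\ref{lm:E}. The tool is the following theorem of Evertse, Schlickewei and Schmidt \cite[Theorem 1.1]{ESS}. Let $c_1,\dots,c_n\in\C^*$, and consider the solutions of $c_1x_1+\dots+c_nx_n=1$ in a subgroup of $(\C^*)^n$ of finite rank. The number of solutions with no vanishing subsum is bounded in terms of $n$ and the rank only.

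\begin{lemma}\label{lm:count}
For every $s\ge1$ there are $A_0,\dots,A_s\in\Gamma^+$ and $c>0$ with the following property. For all large $N$, the function $z$ takes at least $cN^s$ distinct values on those matrices
\[
W_m=A_0B^{m_1}A_1\cdots B^{m_s}A_s,\qquad m\in\{1,\dots,N\}^s,
\]
that lie in $G'$.
\end{lemma}

\begin{proof}
Let $\Lambda\subset\C^*$ be the group generated by the eigenvalues of $B$. It is torsion-free, by \eqref{eq:B} and Lemma~\ref{lm:B}(a). Write $z=\varphi/\psi$, where $\varphi$ and $\psi\ne0$ are regular functions on $G$, and $\psi$ vanishes outside $G'$.

\begin{enumerate}[wide,label=Part \arabic*.]
\item We describe the zeros of exponential sums. Let $\Xi$ be a finite set of homomorphisms $\Z^s\to\Lambda$. Call a subgroup of $\Z^s$ \emph{special} if it is an intersection of kernels of quotients $\xi/\xi'$ with $\xi,\xi'\in\Xi$. There are finitely many special subgroups. We claim that the zero set of any linear combination of $\Xi$ is a union of at most $K$ cosets of special subgroups, where $K$ does not depend on the coefficients.

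Indeed, at a zero $m$, partition the terms with non-zero coefficients into minimal vanishing subsums. In each subsum, the theorem just quoted leaves a bounded number of possibilities for the ratios $\xi(m)/\xi'(m)$. Fixing the partition and these ratios defines a coset of a special subgroup, on which the sum vanishes. This proves the claim.

Since $\Lambda$ is torsion-free, a proper special subgroup has rank less than $s$. So a combination that is not identically zero has $O(N^{s-1})$ zeros in $\{1,\dots,N\}^s$.

\item For $\mu\in\Z^s\setminus\{0\}$ put
\[
\Delta_\mu(m):=\varphi(W_{m+\mu})\psi(W_m)-\varphi(W_m)\psi(W_{m+\mu}).
\]
We show that $\Delta_\mu(0)$ is not identically zero as a function of $(A_0,\dots,A_s)\in G^{s+1}$. The elements $g_i=A_0\cdots A_{i-1}$, $1\le i\le s$, and $W_0=A_0\cdots A_s$ can be chosen freely in $G$, and
\[
W_\mu=hW_0,\qquad h=(g_1B^{\mu_1}g_1^{-1})\cdots(g_sB^{\mu_s}g_s^{-1}).
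\]
If $\Delta_\mu(0)$ vanished identically, the rational function $z$ would be invariant under left multiplication by all such $h$. These elements generate a normal subgroup $G_2$.

Choose $i$ with $\mu_i\ne0$. Varying $g_i$ alone shows that $B^{\mu_i}$ is central modulo $G_2$. As $\alpha(B)^{\mu_i}\ne1$, the commutators of $B^{\mu_i}$ with $U_\alpha$ fill $U_\alpha$, so $U_\alpha\subset G_2$. But on $SL(2,\C)$ we have $z=1+1/(\hat g_{12}\hat g_{21})$, which is not invariant under left multiplication by upper unipotent matrices. This is a contradiction.

\item The functions $m\mapsto\varphi(W_m)$ and $m\mapsto\psi(W_m)$ are linear combinations of a finite set $\Xi$ as in Part 1, and $\Xi$ does not depend on the $A_i$. Pick a non-zero vector $\mu$ in each non-zero special subgroup for this $\Xi$. By Part 2 and the Zariski density of $\Gamma^+$, we can choose $A_0,\dots,A_s\in\Gamma^+$ such that $\psi(W_0)$ and all the $\Delta_\mu(0)$ are non-zero.

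Call $m$ \emph{good} if $\psi(W_m)$ and all the $\Delta_\mu(m)$ are non-zero. These are non-zero exponential sums in $m$. By Part 1, applied to each of them, all but $O(N^{s-1})$ points of $\{1,\dots,N\}^s$ are good. For good $m$ we have $W_m\in G'$.

Fix $z_0\in\C$. The zeros of $\varphi(W_m)-z_0\psi(W_m)$ form at most $K$ cosets of special subgroups for $\Xi$. If $m$ lies in one of these cosets that is not a single point, then $m+\mu$ is also a zero for one of the chosen $\mu$. Then $\Delta_\mu(m)=0$, and $m$ is not good. Hence each value $z_0$ is taken at no more than $K$ good points, and the lemma holds with $c=1/(2K)$.\qedhere
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMS} H.~Abels, G.~A. Margulis and G.~A. Soifer. Semigroups containing proximal linear maps. \emph{Israel J. Math.} 91 (1995), 1--30.
\bibitem{ADH} B.~Adamczewski, T.~Dreyfus and C.~Hardouin. Hypertranscendence and linear difference equations. \emph{J. Amer. Math. Soc.} 34 (2021), 475--503.
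\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Lyapunov exponent of rank one matrices: ergodic formula and inapproximability of the optimal distribution. arXiv:1905.07531.
\bibitem{ADM} A.~Amorim, M.~Dur\~aes and A.~Melo. Analyticity of the Lyapunov exponents of random products of matrices. \emph{Ergodic Theory Dynam. Systems} 46 (2026), 1653--1679.
\bibitem{Bai} Z.-Q. Bai. On the cycle expansion for the Lyapunov exponent of a product of random matrices. \emph{J. Phys. A} 40 (2007), 8315--8328.
\bibitem{BQ} Y.~Benoist and J.-F. Quint. \emph{Random Walks on Reductive Groups}. Springer, 2016.
\bibitem{Birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.
\bibitem{Blackwell} D.~Blackwell. The entropy of functions of finite-state Markov chains. In \emph{Trans. First Prague Conf. on Information Theory}, 1957, 13--20.
\bibitem{BL} P.~Bougerol and J.~Lacroix. \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.
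\bibitem{CN} J.~E. Cohen and C.~M. Newman. The stability of large random matrices and their products. \emph{Ann. Probab.} 12 (1984), 283--310.
\bibitem{CTT} A.~Comtet, C.~Texier and Y.~Tourigny. Lyapunov exponents, one-dimensional Anderson localisation and products of random matrices. arXiv:1207.0725.
\bibitem{Ecalle} J.~\'Ecalle. \emph{Les fonctions r\'esurgentes}, I. Publ. Math. d'Orsay, 1981.
\bibitem{ESS} J.-H. Evertse, H.~P. Schlickewei and W.~M. Schmidt. Linear equations in variables which lie in a multiplicative group. \emph{Ann. of Math.} 155 (2002), 807--836.
\bibitem{Furstenberg} H.~Furstenberg. Noncommuting random products. \emph{Trans. Amer. Math. Soc.} 108 (1963), 377--428.
\bibitem{FK} H.~Furstenberg and H.~Kesten. Products of random matrices. \emph{Ann. Math. Statist.} 31 (1960), 457--469.
\bibitem{GJMP} A.~J. Guttmann, I.~Jensen, J.-M. Maillard and J.~Pantone. Is the full susceptibility of the square-lattice Ising model a differentially algebraic function? arXiv:1607.04168.
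\bibitem{JM} N.~Jurga and I.~Morris. Effective estimates on the top Lyapunov exponent for random matrix products. arXiv:1901.10944.
\bibitem{Kingman} J.~F.~C. Kingman. Subadditive ergodic theory. \emph{Ann. Probab.} 1 (1973), 883--909.
\bibitem{Kolchin} E.~R. Kolchin. \emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.
\bibitem{LR} R.~Lima and M.~Rahibe. Exact Lyapunov exponent for infinite products of random matrices. arXiv:chao-dyn/9407013.
\bibitem{MTW} J.~Marklof, Y.~Tourigny and L.~Wo{\l}owski. Explicit invariant measures for products of random matrices. \emph{Trans. Amer. Math. Soc.} 360 (2008), 3391--3427.
\bibitem{Ostrowski} A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} 8 (1920), 241--298.
\bibitem{Peres} Y.~Peres. Analytic dependence of Lyapunov exponents on transition probabilities. In \emph{Lyapunov Exponents}, Lecture Notes in Math. 1486, Springer, 1991, 64--80.
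\bibitem{Pollicott} M.~Pollicott. Maximal Lyapunov exponents for random matrix products. \emph{Invent. Math.} 181 (2010), 209--226.
\bibitem{PR} G.~Prasad and A.~S. Rapinchuk. Existence of irreducible $\R$-regular elements in Zariski-dense subgroups. \emph{Math. Res. Lett.} 10 (2003), 21--32.
\bibitem{WS} F.~Wang and D.~Steinsaltz. Bai-Pollicott algorithm for Markovian products of positive matrices. arXiv preprint, 2019.
\end{thebibliography}

\end{document}
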